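\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\dd}{\mathfrak d}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Exact exponents for Halpern iterations on smooth sets,\\ and an operator design that needs no error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern's iteration finds the projection of an anchor $x_0$ onto an intersection $S$ of closed convex sets. Under a H\"older error bound with exponent $\gamma$, Barros, Guigues, Behling and Santos proved the same rate $\dist(x_k,S)=\OO(\alpha_k^{\gamma/(2-\gamma)})$ for six projection-type operators. We ask whether the choice of operator can change the exponent, and show that it does when the sets have smooth boundaries. For two sets, $\gamma\le1/2$ and almost every anchor, the exact worst-case exponent is $\gamma/(2-\gamma)$ for MAP, Cimmino and CRM, $\gamma$ for 3PM, and $\gamma/(1-\gamma)$ for SCCRM. In particular, anchoring can make 3PM polynomially faster. With three sets, all these exponents fall to $\gamma/(2-\gamma)$. We then give an operator that projects at most once onto each set and has exponent $\gamma/(1-\gamma)$ for any number of sets. If the curvatures of each set vary by a factor of at most $\kappa$, it yields $\|x_k-P_Sx_0\|\le(2\kappa+2)\dist(x_0,S)/(k+1)$. This bound has the optimal order, needs no constraint qualification, and does not depend on the dimension, the number of sets or their relative position. For a ball and at most two halfspaces, the six earlier operators and Dykstra's algorithm can have errors of order $k^{-1/3}$.
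\end{abstract}

\section{Introduction}

Let $U_1,\dots,U_m\subset\RR^n$ be closed convex sets with $S:=\bigcap_iU_i\neq\varnothing$. The best approximation problem for an anchor $x_0\notin S$ is
\begin{equation}\label{BAP}
\min_{x\in S}\|x-x_0\|. \tag{BAP}
\end{equation}
Its solution $x^\star:=P_Sx_0$ can be computed by Halpern's iteration~\cite{Halpern},
\begin{equation}\label{eq:halpern}
x_k=\alpha_kx_0+(1-\alpha_k)Tx_{k-1},\qquad k\ge1,
\end{equation}
where $T$ is built from projections onto the individual sets.

Barros, Guigues, Behling and Santos~\cite{BGBS} studied six designs for $T$. These are alternating projections (MAP), Cimmino's method, the circumcentered-reflection method in product space (CRM), its successive centralized version (SCCRM), the parallel polyhedral projection method (3PM), and an inexact form of the latter (A3PM). Under a H\"older error bound with exponent $\gamma$, they proved
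\[
\dist(x_k,S)=\OO\bigl(\alpha_k^{\gamma/(2-\gamma)}\bigr),\qquad
\|x_k-x^\star\|=\OO\bigl(\alpha_k^{\gamma/(4-2\gamma)}\bigr).
\]
The design enters these estimates only through a constant. The exponent is set by the way the sets meet. This suggests a question.
\begin{quote}
\emph{Can the design of the operator change the exponent? Can it even make the way the sets meet irrelevant?}
\end{quote}

We answer the first part for sets with smooth boundaries, and the second for a class containing all ellipsoids and halfspaces. Table~\ref{tab} lists the largest $\theta$ such that $\dist(x_k,S)=\OO(\alpha_k^\theta)$ for every $\gamma$-H\"older regular family of smooth sets, almost every anchor and all admissible stepsizes. For $\gamma=1/2$, the three values in the table are $1/3$, $1/2$ and $1$. The last row is a new design, which we call \emph{completed 3PM} (C3PM).

\begin{table}[h]
\centering
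\caption{Exact worst-case exponents for smooth sets and $0<\gamma\le1/2$.}\label{tab}
\vspace{5pt}
\begin{tabular}{|l|c|c|}
\hline
Operator & Two sets & Any number of sets\\
\hline
MAP, Cimmino, CRM & $\gamma/(2-\gamma)$ & $\gamma/(2-\gamma)$\\
3PM & $\gamma$ & $\gamma/(2-\gamma)$\\
SCCRM & $\gamma/(1-\gamma)$ & $\gamma/(2-\gamma)$\\
C3PM & $\gamma/(1-\gamma)$ & $\gamma/(1-\gamma)$\\
\hline
\end{tabular}
\end{table}

The differences have a geometric cause. Suppose a step of length $r$ ends inside a nearby supporting halfspace of \emph{every} set. Then it leaves a constraint violation of order $r^2$, so the squared distance to $S$ drops in proportion to the violation, rather than to its square. SCCRM handles only two sets at a time, and 3PM ignores the sets that contain the current point. With two sets, the anchor partly repairs this defect of 3PM by pulling the iterate out of the ignored set. With three, it need not.

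\paragraph{Related work.}
The sharp theory of Halpern's iteration mostly concerns the residual $\|x_k-Tx_k\|$ of a Lipschitz operator; see~\cite{Lieder,BCL,HeDong}. The closest work on distances for the operators above is~\cite{BGBS}.

Without an anchor, rates for MAP at degenerate intersections are given in~\cite{BLY,OSW}. Arefidamghani et al.~\cite{ABBIS} showed that circumcenters can converge linearly, where MAP does not, for an epigraph and a tangent hyperplane. The closeness of a smooth boundary to its tangent hyperplanes underlies the superlinear and quadratic rates of~\cite{BBIS,BBG,BelloCruz}, which assume interior or relative interior conditions. We use the same fact in the absence of such conditions. Accumulating supporting halfspaces in a quadratic program is also an established idea~\cite{GP,Pang}, related to Robinson's Newton method for inequalities~\cite{Robinson}. C3PM is a particular rule for deciding which halfspaces to collect.

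Methods of other kinds reach linear rates on ellipsoids and similar sets. Examples use gauges and interior points~\cite{LiuGrimmer}, bounded multipliers~\cite{UKKL}, or strict complementarity~\cite{WangPong}. No iteration of the form~\eqref{eq:halpern} considered here can do so, because of Remark~\ref{rem:opt}. Our aim is to find how close each design comes to the limit imposed by the anchor. Our contributions are as follows.

\begin{itemize}
\item \textbf{Exact exponents.} We prove Table~\ref{tab}. The upper bound $\gamma/(2-\gamma)$ is from~\cite{BGBS}. To our knowledge, the other upper bounds and all the lower bounds are new.
\item \textbf{A rate that ignores the intersection.} For ellipsoids and halfspaces, Halpern--C3PM has norm error $\OO(\alpha_k)$, with a constant determined by the shapes of the individual sets. For any balls and halfspaces with a common point, $\alpha_k=1/(k+1)$ gives $\|x_k-x^\star\|\le4\dist(x_0,S)/(k+1)$.
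\item \textbf{Acceleration by the anchor.} For every $\gamma<1/2$ there are two smooth sets on which 3PM has error of order $k^{-\gamma/(2-2\gamma)}$, while Halpern--3PM has error $\OO(k^{-\gamma})$.
\end{itemize}

Section~\ref{sec:prel} sets up the operators and a recursion lemma. Section~\ref{sec:main} introduces C3PM and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds operator by operator. Section~\ref{sec:dykstra} compares C3PM with Dykstra's algorithm.

\section{Preliminaries}\label{sec:prel}

Let $P_i$ be the projection onto $U_i$, and $\BB(a,\rho)$ the closed ball with center $a$ and radius $\rho$. As in~\cite{BGBS}, put
\[
\dd(x):=\dist(x,S),\qquad \delta(x):=\max_i\dist(x,U_i).
\]
We also write $y_k:=Tx_k$, $D:=\dd(x_0)$ and $\mathcal B:=\BB(x^\star,D)$. The family is \emph{$\gamma$-H\"older regular} if on each bounded set there is a constant $c$ with
\begin{equation}\label{eq:eb}
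\dd(x)\le c\,\delta(x)^\gamma .
\end{equation}
We often use that, for a closed convex set $X$ and $y\in X$,
\begin{equation}\label{eq:pyth}
\langle x-P_Xx,\,y-P_Xx\rangle\le0,\qquad \|P_Xx-y\|^2+\|x-P_Xx\|^2\le\|x-y\|^2 .
\end{equation}

\begin{assumption}\label{ass:steps}
The stepsizes satisfy $\alpha_k\in(0,1]$, $\alpha_k\to0$ and $0\le\alpha_{k+1}^{-1}-\alpha_k^{-1}\le1$.
\end{assumption}

This assumption is in force throughout. It covers $\alpha_k=(k+k_0)^{-a}$ for $k_0\ge0$ and $0<a\le1$. It implies $\sum_k\alpha_k=\infty$ and $\alpha_k/\alpha_{k+1}\to1$, so the stepsize conditions of~\cite{BGBS} hold. It also gives $(1-\alpha_{k+1})\alpha_k\le\alpha_{k+1}$, and therefore
\begin{equation}\label{eq:steps}
(1-\alpha_{k+1})\,\alpha_k^\theta\le\alpha_{k+1}^\theta\qquad(0<\theta\le1).
\end{equation}

To describe the operators, let $r_i:=x-P_ix$ and
\[
H_i(x):=\{y:\langle r_i,\,y-P_ix\rangle\le0\}\supset U_i .
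\]
This is a supporting halfspace if $x\notin U_i$, and all of $\RR^n$ otherwise. Every operator fixes the points of $S$. For $x\notin S$,
\begin{gather*}
T_{\rm MAP}x=P_m\cdots P_1x,\qquad T_{\rm Cim}x=\frac1m\sum_iP_ix,\qquad T_{\rm 3PM}x=P_{\bigcap_iH_i(x)}x,\\
T_{\rm CRM}x=x-\frac{\sum_i\|r_i\|^2}{\|\sum_ir_i\|^2}\sum_ir_i .
\end{gather*}
The last formula is the product-space step of~\cite[Section~4.6]{BGBS} read on the diagonal.

The operator $T_{\rm SCCRM}$ applies the following two-set step for $i=1,\dots,m-1$ in turn. From $x$, compute $b=P_{i+1}P_ix$ and $x_{\rm c}=(b+P_ib)/2$. Return the circumcenter of $x_{\rm c}$ and its reflections in $U_i$ and $U_{i+1}$.

\begin{proposition}[{\cite[Lemmas 2.2--2.4]{BBIS}}]\label{prop:ccrm}
The point $x_{\rm c}$ lies in both or in neither of $U_i,U_{i+1}$, and $\|x_{\rm c}-s\|\le\|x-s\|$ for $s\in U_i\cap U_{i+1}$. The two-set step returns the projection of $x_{\rm c}$ onto $H_i(x_{\rm c})\cap H_{i+1}(x_{\rm c})$. If $x_{\rm c}$ lies in neither set, this projection lies on both bounding hyperplanes.
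\end{proposition}

\begin{theorem}[{\cite[Sections 3 and 4]{BGBS}}]\label{thm:known}
For each operator above there is $c_0>0$ such that
\begin{equation}\label{eq:old}
\|Tx-s\|^2\le\|x-s\|^2-c_0\,\delta(x)^2\qquad(x\in\RR^n,\ s\in S).
\end{equation}
For any $T$ satisfying~\eqref{eq:old}, we have $x_k\to x^\star$. If the family is $\gamma$-H\"older regular, then $\dd(x_k)=\OO(\alpha_k^{\gamma/(2-\gamma)})$.
\end{theorem}

By~\eqref{eq:old}, $\dd(y_k)\le\dd(x_k)$, and all $x_k$ and $y_k$ lie in $\mathcal B$. Our additional hypothesis concerns each set separately.

\begin{definition}[Smooth and round sets]
A closed convex set $U$ is \emph{smooth} if, for each bounded set $K$, there is $\rho>0$ such that $\BB(a-\rho\nu,\rho)\subset U$ for all $a\in K\cap\partial U$ and all outer unit normals $\nu$ at $a$. For $\kappa\ge1$, it is \emph{$\kappa$-round} if it is a halfspace, or if there is $\rho>0$ such that
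\[
\BB(a-\rho\nu,\rho)\subset U\subset\BB(a-\kappa\rho\nu,\kappa\rho)
\]
for all $a\in\partial U$ and all outer unit normals $\nu$ at $a$.
\end{definition}

A smooth set has nonempty interior, and its outer unit normal is unique and continuous along the boundary. The epigraph of a convex function with locally Lipschitz gradient is smooth. Balls are $1$-round. By Blaschke's rolling theorem~\cite{Blaschke}, a $C^2$ convex body is $\kappa$-round when all its principal curvatures lie in an interval $[h,\kappa h]$ with $h>0$. For an ellipsoid, one can take $\kappa$ to be the cube of the ratio of its longest axis to its shortest.

\begin{remark}
The range $\gamma\le1/2$ covers all degenerate smooth families. Suppose $\gamma>1/2$ and $s\in S$. Let $h$ have nonpositive inner product with the normal of each set whose boundary contains $s$. The inner balls give $\delta(s+\lambda h)=\OO(\lambda^2)$, so $\dd(s+\lambda h)=o(\lambda)$ as $\lambda\downarrow0$. Thus Abadie's constraint qualification holds throughout $S$. For differentiable convex inequalities, here given by squared gauges, this is equivalent to a local linear error bound~\cite{Li}. So one may take $\gamma=1$, and Theorem~\ref{thm:known} gives $\dd(x_k)=\OO(\alpha_k)$ for every design.
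\end{remark}

The next lemma is the standard tangency estimate, in a form with an explicit constant.

\begin{lemma}\label{lem:tangent}
Let $z\notin U_i$, $a=P_iz$ and $\nu=(z-a)/\|z-a\|$. If $\BB(a-\rho\nu,\rho)\subset U_i$, then
\[
\dist(y,U_i)^2+2\rho\dist(y,U_i)\le\|y-z\|^2\qquad\text{for all }y\in H_i(z).
\]
\end{lemma}

\begin{proof}
We may assume $y\notin U_i$. Since $\langle\nu,y-a\rangle\le0$,
\[
(\dist(y,U_i)+\rho)^2\le\|y-a+\rho\nu\|^2\le\|y-a\|^2+\rho^2 .
\]
Moreover $a$ is the projection of $z$ onto $H_i(z)$, so $\|y-a\|\le\|y-z\|$.
\end{proof}

We will use it to obtain the \emph{linear decrease} inequality
\begin{equation}\label{eq:LD}
\dd(Tx)^2+2\rho\,\delta(Tx)\le\dd(x)^2 .
\end{equation}
In contrast with~\eqref{eq:old}, the violation appears to the first power and is measured after the step. It is enough to have~\eqref{eq:LD} at some of the iterates.

\begin{lemma}\label{lem:rec}
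Let $T$ satisfy~\eqref{eq:old}, and let~\eqref{eq:eb} hold on $\mathcal B$ with $\gamma\le1/2$. Fix $\rho,C>0$ and $0<\theta\le\gamma/(1-\gamma)$. Call $k$ \emph{good} if~\eqref{eq:LD} holds at $x_k$ or if $\dd(y_k)\le C\alpha_k^\theta$. Suppose that any three consecutive, sufficiently large indices include a good one. Then
\[
\dd(x_k)=\OO(\alpha_k^\theta),\qquad\|x_k-x^\star\|=\OO(\alpha_k^{\theta/2}).
\]
\end{lemma}

\begin{proof}
Note that $\theta\le1$ and $\theta/\gamma\le1+\theta$. Put $\tau=2\rho c^{-1/\gamma}$ and fix a sufficiently large good index $k_0$. Choose $M\ge\max\{C,3D\}$ with $\tau M^{1/\gamma}\ge9DM$ and $\dd(y_{k_0})\le M\alpha_{k_0}^\theta$. We show that $\dd(y_k)\le M\alpha_k^\theta$ for every good $k\ge k_0$.

Suppose this holds at $k$. Convexity of $\dd$ and~\eqref{eq:steps} give, successively for $j=1,2,3$,
\begin{equation}\label{eq:between}
\dd(y_{k+j})\le\dd(x_{k+j})\le M\alpha_{k+j}^\theta+jD\alpha_{k+j}.
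\end{equation}
Let $l\le k+3$ be the next good index, and write $\alpha=\alpha_l$ and $b=\dd(y_l)$. If $b\le C\alpha^\theta$, we are done. Otherwise~\eqref{eq:LD} holds at $x_l$, and with~\eqref{eq:eb} it yields
\[
b^2+\tau b^{1/\gamma}\le(M\alpha^\theta+3D\alpha)^2\le(M\alpha^\theta)^2+9DM\alpha^{1+\theta}\le(M\alpha^\theta)^2+\tau(M\alpha^\theta)^{1/\gamma}.
\]
Hence $b\le M\alpha^\theta$. By~\eqref{eq:between}, $\dd(x_k)\le2M\alpha_k^\theta$ for all $k>k_0$.

For the norm error we argue as in~\cite{BGBS}. By~\eqref{eq:pyth}, $\langle x_0-x^\star,x_k-x^\star\rangle\le D\,\dd(x_k)$. Expanding $\|x_k-x^\star-\alpha_k(x_0-x^\star)\|^2$ gives
\[
\|x_k-x^\star\|^2\le(1-\alpha_k)^2\|x_{k-1}-x^\star\|^2+4DM\alpha_k^{1+\theta}\qquad(k>k_0).
\]
Take $M'\ge4DM$ such that $\|x_k-x^\star\|^2\le M'\alpha_k^\theta$ at $k=k_0$. By~\eqref{eq:steps} and induction, this bound holds for all $k\ge k_0$.
\end{proof}

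\section{Main Results}\label{sec:main}

\subsection{The completed polyhedral operator}

A 3PM step may leave a set that contained its starting point. When this happens, we add a halfspace for that set and redo the step.

\begin{definition}[C3PM]
Given $x$, start with $\Omega_0=\RR^n$ and $I_0=\varnothing$. For $j=0,1,\dots$, compute
\[
z_j=P_{\Omega_j}x,\qquad J_j=\{i\notin I_j:\ z_j\notin U_i\}.
\]
If $J_j=\varnothing$, return $T_{\rm C3PM}x:=z_j$. Otherwise continue with
\[
I_{j+1}=I_j\cup J_j,\qquad\Omega_{j+1}=\Omega_j\cap\bigcap_{i\in J_j}H_i(z_j).
\]
\end{definition}

Apart from membership tests, an evaluation needs at most one projection onto each set. It solves at most $m$ quadratic programs, each with at most $m$ constraints. If $x\notin S$, then $z_1=T_{\rm 3PM}x$. No halfspace is kept from one evaluation to the next.

\begin{lemma}\label{lem:c3pm}
Let $y=T_{\rm C3PM}x$ and $s\in S$.
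\begin{enumerate}[label=(\roman*)]
\item We have $\langle x-y,s-y\rangle\le0$ and $\|y-s\|^2+\|x-y\|^2\le\|x-s\|^2$. Moreover,~\eqref{eq:old} holds with $c_0=1$.
\item If $y\notin U_i$, there is $z\notin U_i$ with $y\in H_i(z)$, $\|y-z\|\le\|y-x\|$ and $\|z-s\|\le\|x-s\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $\Omega_j$ contains both $s$ and $y$. The first two claims in (i) are thus~\eqref{eq:pyth}. Since $y\in H_i(x)$ for all $i$, we have $\|x-y\|\ge\delta(x)$, which gives the third. For (ii), the stopping rule implies that $i\in J_j$ for some $j$. Take $z=z_j$ and apply~\eqref{eq:pyth} to $\Omega_j$.
\end{proof}

\begin{proposition}\label{prop:LD}
Let the sets be smooth, and let $\rho$ be a common inner radius for $K=\mathcal B$. Then~\eqref{eq:LD} holds at $x\in\mathcal B$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $T=T_{\rm C3PM}$;
\item $T=T_{\rm 3PM}$, and $x$ lies in all of the sets or in none;
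\item $T=T_{\rm SCCRM}$ and $m=2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $y=Tx$ and use Lemma~\ref{lem:c3pm}(ii) with $s=x^\star$. The points $z$ and $P_iz$ lie in $\mathcal B$, so Lemma~\ref{lem:tangent} gives $2\rho\,\delta(y)\le\|x-y\|^2$. Now apply Lemma~\ref{lem:c3pm}(i) with $s=P_Sx$.

In case (ii), $T_{\rm 3PM}x=T_{\rm C3PM}x$. In case (iii), Proposition~\ref{prop:ccrm} shows that $Tx=T_{\rm 3PM}x_{\rm c}$, where $x_{\rm c}\in\mathcal B$ falls under (ii) and $\dd(x_{\rm c})\le\dd(x)$.
\end{proof}

\subsection{Rates under a H\"older error bound}

\begin{theorem}[C3PM and SCCRM]\label{thm:c3pm}
Let the sets be smooth and $\gamma$-H\"older regular with $\gamma\le1/2$. Let $T=T_{\rm C3PM}$, or let $m=2$ and $T=T_{\rm SCCRM}$. Then, for every anchor,
\[
\dd(x_k)=\OO\bigl(\alpha_k^{\gamma/(1-\gamma)}\bigr),\qquad\|x_k-x^\star\|=\OO\bigl(\alpha_k^{\gamma/(2-2\gamma)}\bigr).
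\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:LD}, every index is good in the sense of Lemma~\ref{lem:rec}.
\end{proof}

For 3PM the argument must use the anchor. Indeed, once unanchored 3PM enters one of two sets, it coincides with MAP forever~\cite[Proposition~2.15]{BBG}. Note that at most one hyperplane weakly separates two intersecting smooth sets, since it must be tangent to them at each common point.

\begin{theorem}[3PM]\label{thm:3pm}
Let $U_1,U_2$ be smooth and $\gamma$-H\"older regular with $\gamma\le1/2$, and let $T=T_{\rm 3PM}$. If $x_0$ does not lie on a hyperplane separating $U_1$ from $U_2$, then
\[
\dd(x_k)=\OO(\alpha_k^{\gamma}),\qquad\|x_k-x^\star\|=\OO(\alpha_k^{\gamma/2}).
\]
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:rec} with $\theta=\gamma$. If the interiors of the sets meet, the pair is $1$-H\"older regular~\cite[Corollary~5.14]{BB}. Then $\dd(y_k)=\OO(\alpha_k)$ by Theorem~\ref{thm:known}, and all large indices are good.

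Otherwise a hyperplane through $x^\star$ separates the sets, and their outer normals at $x^\star$ are opposite. Label the sets so that the normal of $U_1$ has positive inner product with $x_0-x^\star$. Since $x_k\to x^\star$ and the normal is continuous, for all large $k$ we have
\begin{equation}\label{eq:pull}
x_k\notin U_1\quad\Longrightarrow\quad x_0\notin H_1(x_k).
\end{equation}

Take $C=c(2D)^\gamma$ and $\rho$ as in Proposition~\ref{prop:LD}. Suppose that $k$ is large and none of $k,k+1,k+2$ is good. For each of these indices $j$, Proposition~\ref{prop:LD}(ii) shows that $x_j$ lies outside exactly one set $U_{i(j)}$. Hence $y_j=P_{i(j)}x_j$.

If $i(j+1)=i(j)$ for some $j\in\{k,k+1\}$, then $y_j$ lies in one set and $x_{j+1}$ in the other. Thus
\[
\delta(y_j)\le\|x_{j+1}-y_j\|=\alpha_{j+1}\|x_0-y_j\|\le2D\alpha_j ,
\]
and $j$ is good by~\eqref{eq:eb}. So the labels alternate, and some $j\in\{k,k+1\}$ has $i(j)=1$ and $i(j+1)=2$. Then $x_{j+1}\in U_1\subset H_1(x_j)$. But $y_j$ lies on the boundary of $H_1(x_j)$, and $x_0$ lies outside this halfspace by~\eqref{eq:pull}. Hence $x_{j+1}\notin H_1(x_j)$, a contradiction.
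\end{proof}

\begin{corollary}[Acceleration by the anchor]
Let $p=1/\gamma>2$, $U_1=\{(v,t):v\ge|t|^p\}$ and $U_2=\{(v,t):v\le0\}$, so that $S=\{0\}$. Let $x_0=(1,1)$, $T=T_{\rm 3PM}$ and $\alpha_k=1/(k+1)$. Then $\|T^kx_0\|$ has exact order $k^{-\gamma/(2-2\gamma)}$, whereas $\|x_k\|=\OO(k^{-\gamma})$.
\end{corollary}

\begin{proof}
On bounded sets, $|t|^p-v$ and $v$ are at most a constant times $\delta$. So $|v|+|t|^p=\OO(\delta)$, and Theorem~\ref{thm:3pm} applies. The unanchored orbit alternates between the sets. Its successive points $(0,t)$ and $(0,t')$ in $U_2$ satisfy $t=t'+p\,(t')^{2p-1}$. Hence $(t')^{2-2p}-t^{2-2p}\to p(2p-2)$, which gives the order $k^{-1/(2p-2)}$.
\end{proof}

\subsection{A rate without an error bound}

For round sets we can estimate the norm error directly. The key observation is that a C3PM step is either long compared with the remaining error, or ends in a feasible direction from $x^\star$. This replaces the Lagrange multipliers of~\eqref{BAP}, which need not exist.

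\begin{lemma}\label{lem:dich}
Let the sets be $\kappa$-round and $y=T_{\rm C3PM}x$. If $\|y-x^\star\|^2>\kappa\|x-y\|^2$, then $\langle x_0-x^\star,y-x^\star\rangle\le0$.
\end{lemma}

\begin{proof}
Translate so that $x^\star=0$. By~\eqref{eq:pyth}, it suffices to show that, for each $i$, we have $\lambda y\in U_i$ for all small $\lambda>0$. This is clear if $0$ is interior to $U_i$ or if $y\in U_i$. The latter always holds when $U_i$ is a halfspace, by Lemma~\ref{lem:c3pm}(ii).

In the remaining case, let $\rho$ be the inner radius of $U_i$, let $\nu$ be its normal at $0$, and put $d=\dist(y,U_i)$. The outer ball gives $\|y+\kappa\rho\nu\|\le\kappa\rho+d$. Squaring and using Lemmas~\ref{lem:tangent} and~\ref{lem:c3pm}(ii), we get
\[
\|y\|^2+2\kappa\rho\langle\nu,y\rangle\le d^2+2\kappa\rho d\le\kappa(d^2+2\rho d)\le\kappa\|x-y\|^2<\|y\|^2 .
\]
So $\langle\nu,y\rangle<0$, and $\lambda y\in\BB(-\rho\nu,\rho)\subset U_i$ for small $\lambda>0$.
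\end{proof}

\begin{theorem}[Uniform rate]\label{thm:uniform}
Let $U_1,\dots,U_m$ be any $\kappa$-round sets with a common point, and let $T=T_{\rm C3PM}$. Put $M=\max\{2\kappa+2,\,1/\alpha_1\}$. Then
\[
\|x_k-x^\star\|\le MD\alpha_k\qquad\text{for all }k\ge1 .
\]
In particular, $\alpha_k=1/(k+1)$ gives $\|x_k-x^\star\|\le(2\kappa+2)D/(k+1)$.
\end{theorem}

\begin{proof}
Again let $x^\star=0$. We prove by induction that
\begin{equation}\label{eq:ind}
(1-\alpha_k)\|y_{k-1}\|\le(M-1)D\alpha_k .
\end{equation}
By~\eqref{eq:halpern}, this implies $\|x_k\|\le MD\alpha_k$. For $k=1$, it follows from $\|y_0\|\le D$ and $M\alpha_1\ge1$.

Assume~\eqref{eq:ind} at $k$. By~\eqref{eq:steps}, it is enough to show $\|y_k\|\le(M-1)D\alpha_k$. If $\|y_k\|^2\le\kappa\|x_k-y_k\|^2$, then Lemma~\ref{lem:c3pm}(i) gives
\[
\|y_k\|\le\sqrt{\frac{\kappa}{\kappa+1}}\,\|x_k\|\le\Bigl(1-\frac1{2\kappa+2}\Bigr)MD\alpha_k\le(M-1)D\alpha_k .
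\]
Otherwise $\langle x_0,y_k\rangle\le0$ by Lemma~\ref{lem:dich}, and Lemma~\ref{lem:c3pm}(i) gives
\[
\|y_k\|^2\le\langle x_k,y_k\rangle\le(1-\alpha_k)\langle y_{k-1},y_k\rangle\le(M-1)D\alpha_k\|y_k\|.\qedhere
\]
\end{proof}

\begin{remark}[The order is optimal]\label{rem:opt}
For any $T$ satisfying~\eqref{eq:old}, the update rule gives $D\alpha_k\le\|x_k-x^\star\|+\|x_{k-1}-x^\star\|$. Hence $\limsup_k\|x_k-x^\star\|/\alpha_k\ge D/2$ on every instance, even for $T=P_S$.
\end{remark}

\begin{remark}[A version without projections]
Let $U_i=\{f_i\le0\}$, where $f_i$ is $\mu_i$-strongly convex with $\kappa\mu_i$-Lipschitz gradient and $\mu_i\ge0$. Let $y=Tx$ be Robinson's step~\cite{Robinson}, the projection of $x$ onto
\[
\{z:\ f_i(x)+\langle\nabla f_i(x),z-x\rangle\le0\ \text{ for all }i\}\supset S .
\]
Then $f_i(y)\le\kappa\mu_i\|x-y\|^2/2$. For $0<\lambda<1$, strong convexity gives
\[
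f_i\bigl(x^\star+\lambda(y-x^\star)\bigr)\le\tfrac12\lambda\mu_i\bigl(\kappa\|x-y\|^2-(1-\lambda)\|y-x^\star\|^2\bigr).
\]
So Lemma~\ref{lem:dich} holds for this operator, as do the first two claims of Lemma~\ref{lem:c3pm}(i). Theorem~\ref{thm:uniform} follows with the same proof. For ellipsoids, $\kappa$ is now the largest condition number of the defining matrices, and each iteration solves one quadratic program.
\end{remark}

\section{Lower bounds for special instances of Halpern-type iterations}\label{sec:lower}

\begin{theorem}[Sharpness]\label{thm:lower}
Let $0<\gamma\le1/2$. Fix an operator and a column of Table~\ref{tab}, and let $\theta$ be the entry. There exist a smooth $\gamma$-H\"older regular family in $\RR^2$ or $\RR^3$ with $S=\{0\}$, a nonempty open set of anchors, and $\eta_0>0$ such that
\[
\limsup_k\frac{\|x_k\|}{\alpha_k^\theta}>0
\]
for all these anchors and all stepsizes with $\alpha_1\le\eta_0$. The family has two sets for the first column and at most three for the second.
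\end{theorem}

The theorem applies, for example, to $\alpha_k=1/(k+k_0)$ with $k_0$ large. Exact projections are admissible in A3PM, so the lower bounds for 3PM also hold for the worst case of A3PM.

The proof occupies this section. In most cases we trap the iterates in a pattern that repeats across a narrow gap while making little progress along it.

\subsection{A rescaling lemma}

Write points as $x=(w,t)$, where $w=v$ in $\RR^2$ and $w=(u,v)$ in $\RR^3$. Fix $q>1$ and a small $\eta>0$. For an iterate $x_k=(w_k,t_k)$ with $t_k>0$, put
\[
\sigma_k=\eta t_k^{\,q},\qquad\beta_k=\sigma_k/t_k=\eta t_k^{\,q-1}.
\]
The \emph{$k$-th frame} is the system of coordinates $(\tilde w,\tilde t)=(w,\,t-t_k)/\sigma_k$. In it we write $x_k=(\omega_k,0)$ and $y_k=(\hat\omega_k,\zeta_k)$. All our operators commute with translations and dilations, so $y_k$ may be computed in this frame.

\begin{lemma}\label{lem:frame}
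Let $\theta=1/(2q-1)$ and $L\ge1$. There is $\eta_0>0$, depending only on $q$ and $L$, with the following property. Assume $\eta,\alpha_1\le\eta_0$, $1/2\le t_0\le1$ and $\|\omega_0\|\le L$. If, for some $k\ge0$,
\[
\alpha_{k+1}^\theta\le t_k\le2,\qquad\|\hat\omega_k\|\le L,\qquad|\zeta_k|\le L\beta_k ,
\]
then $t_{k+1}\ge\alpha_{k+1}^\theta$ and $\|\omega_{k+1}-\hat\omega_k\|\le1/40$.
\end{lemma}

\begin{proof}
Put $\alpha=\alpha_{k+1}$ and $s=\alpha^\theta$. For small $\eta$, the function $t-L\eta^2t^{2q-1}$ increases on $[0,2]$. So the original last coordinate of $y_k$ is at least $s-L\eta^2\alpha$. For small $\eta_0$, it follows that
\[
t_{k+1}\ge\tfrac12\alpha+(1-\alpha)(s-L\eta^2\alpha)\ge s+\alpha\bigl(\tfrac12-s-L\eta^2\bigr)\ge s .
\]
Next, $\|w_0\|\le L\eta$ and $\sigma_k\ge\eta s^q$. The update rule therefore gives
\[
\Bigl|\frac{t_{k+1}}{t_k}-1\Bigr|\le2\alpha^{1-\theta}+4^{q-1}L\eta^2,\qquad
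\Bigl\|\frac{w_{k+1}}{\sigma_k}-\hat\omega_k\Bigr\|\le2L\alpha^{1-q\theta}.
\]
Both bounds tend to zero with $\eta_0$, because $q\theta<1$. Since $\omega_{k+1}=(t_k/t_{k+1})^q\,w_{k+1}/\sigma_k$, the second claim follows.
\end{proof}

We use the lemma as follows. In all our examples $S=\{0\}$, so $t_k\le\|x_0\|\le2$ for small $\eta$. Call a bounded set $K$ \emph{trapping} if, whenever $\omega_k\in K$ and $0<t_k\le2$,
\begin{itemize}
\item $\zeta_k=\OO(\beta_k)$, and
\item $\hat\omega_k$ is within $\OO(\beta_k)$ of a point whose $1/20$-neighborhood lies in $K$.
\end{itemize}
Here and below, the constants in $\OO(\cdot)$ are independent of $k$ and of small $\eta$. Suppose $K$ is trapping, $\omega_0\in K$ and $1/2<t_0<1$. Choose $L$ from $K$ and these constants, and then take $\eta$ and $\alpha_1$ small. Since $\beta_k\le2^{q-1}\eta$ and $(\alpha_k)$ is nonincreasing, induction with Lemma~\ref{lem:frame} gives $\omega_k\in K$ and
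\begin{equation}\label{eq:slow}
\|x_k\|\ge t_k\ge\alpha_k^{1/(2q-1)}\qquad\text{for all }k\ge1 .
\end{equation}

Let $p=1/\gamma\ge2$. Until Section~\ref{sec:last} we take $q=p$, so that the exponent in~\eqref{eq:slow} is $\gamma/(2-\gamma)$. The sets are
\[
A=\{v\ge\eta(u^2+t^2)^{p/2}\},\qquad E=\{v\le0\},\qquad E_\pm=\{v\le\pm u\}.
\]
We use the pair $(A,E)$ in $\RR^2$, where $u$ is absent, and the triple $(E_-,E_+,A)$ in $\RR^3$. All these sets are smooth. Adding the defining inequalities shows that, for fixed $\eta$, the quantity $\|w\|+|t|^p$ is at most a constant times $\delta$ on bounded sets. So both families are $\gamma$-H\"older regular with $S=\{0\}$.

In the $k$-th frame the halfspaces are unchanged, and $A$ becomes
\begin{equation}\label{eq:flat}
\tilde v\ge Q^{p/2},\qquad Q=(\beta_k\tilde u)^2+(1+\beta_k\tilde t\,)^2 .
\end{equation}
On bounded sets, $Q^{p/2}=1+\OO(\beta_k)$ and its gradient is $\OO(\beta_k)$. Hence the projection onto $A$, and the normal at that projection, differ by $\OO(\beta_k)$ from those of the halfspace $\{\tilde v\ge1\}$. We call the problem with this halfspace in place of $A$ the \emph{flat model}. No step of the flat model changes $\tilde t$.

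\subsection{MAP, Cimmino and CRM}\label{sec:first}

Take $(U_1,U_2)=(A,E)$. In the flat model, MAP sends $K=[-1,1]$ to $0$, and Cimmino's operator sends $K=[0,1]$ to $1/2$. The true steps differ from these by $\OO(\beta_k)$, so both sets are trapping.

For CRM, write $\omega=\frac12+\xi$. The flat step is
\[
\xi\mapsto-\frac1{4\xi}\quad\text{if }0<|\xi|\le\tfrac12,\qquad\qquad\xi\mapsto-\tfrac12\sgn\xi\quad\text{if }|\xi|\ge\tfrac12 .
\]
It sends $K=\{\frac14\le|\xi|\le2\}$ into $\{\frac12\le|\xi|\le1\}$. On $K$ the flat model has $\|r_1+r_2\|\ge1/2$, so the formula for $T_{\rm CRM}$ changes by $\OO(\beta_k)$ when we pass to the true sets. Thus $K$ is trapping, and~\eqref{eq:slow} proves the first row of the table.

\subsection{SCCRM with three sets}

Take $(U_1,U_2,U_3)=(E_-,E_+,A)$, and let $K$ be the disc of radius $1/10$ about $(1,1)$. The normals of $E_-$ and $E_+$ are orthogonal. So the first two-set step returns $P_{E_+}P_{E_-}(\omega_k,0)$. This point lies in $E_-\cap E_+$, has $\tilde t=0$, and is within $1/10$ of the origin.

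In the second step, $b=(\tilde u,1,0)+\OO(\beta_k)$ with $|\tilde u|\le1/10$. Hence $b$ and $x_{\rm c}$ lie outside $E_+$. By Proposition~\ref{prop:ccrm}, $y_k$ is the projection of $x_{\rm c}$ onto the line where $\{\tilde v=\tilde u\}$ meets a tangent plane of $A$. That plane is $\OO(\beta_k)$-close to $\{\tilde v=1\}$, and $x_{\rm c}$ has $\tilde t=\OO(\beta_k)$. So $y_k=(1,1,0)+\OO(\beta_k)$. Thus $K$ is trapping and~\eqref{eq:slow} holds.

\subsection{3PM}\label{sec:3pm}

\paragraph{Two sets.}
Take $(A,E)$ and any anchor with $v_0>0$ and $t_0>0$. Outer normals of $A$ have negative $v$-component. So a 3PM step either ends on $\{v=0\}$ or does not decrease $v$. By induction, every $y_k$ has $v\ge0$, and $v_k\ge\alpha_kv_0$.

Suppose that $\eta|t_k|^p\le\alpha_kv_0$ for all large $k$. Then $x_k\in A$ and $y_k=P_Ex_k$, so $t_{k+1}=\alpha_{k+1}t_0+(1-\alpha_{k+1})t_k$. This forces $t_k\to t_0$, contradicting $x_k\to0$. Hence $|t_k|>(\alpha_kv_0/\eta)^\gamma$ infinitely often, as required.

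\paragraph{Three sets.}
Take $(E_-,E_+,A)$, with $1/2<t_0<1$ and $\omega_0$ within $1/10$ of $(2,-3)$. Then $x_0$ lies in both halfspaces and outside $A$. Along with~\eqref{eq:slow}, we prove by induction for $k\ge1$ that $x_k\notin A$ and that:
\begin{itemize}
\item for odd $k$, $x_k\in E_+$ and $\omega_k$ is within $1/5$ of $(2,1)$ or $(1,1)$;
\item for even $k$, $x_k\in E_-$ and $\omega_k$ is within $1/5$ of $(-1,1)$.
\end{itemize}

We first locate $y_k$. The point $y_0=P_Ax_0$ lies on $\partial H_3(x_0)$. It has $\zeta_0=\OO(\beta_0)$, and $\hat\omega_0$ is within $1/10+\OO(\beta_0)$ of $(2,1)$. In particular, $y_0\in E_+$.

For odd $k$, the point $x_k$ lies outside exactly $E_-$ and $A$. Writing $\omega_k=(a,b)$, we have
\[
\omega_k-(-1,1)=(a+1)(1,1)+(a+2-b)(0,-1).
\]
The vectors on the right are the normals of these two sets in the flat model, and both coefficients exceed $1$. The normals are independent, so both multipliers stay positive under an $\OO(\beta_k)$ perturbation. Hence
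\[
y_k=(-1,1,0)+\OO(\beta_k),\qquad y_k\in E_-\cap\partial H_3(x_k).
\]
For even $k\ge2$, symmetry gives $y_k=(1,1,0)+\OO(\beta_k)$ and $y_k\in E_+\cap\partial H_3(x_k)$.

Lemma~\ref{lem:frame} now gives the claims about $t_{k+1}$ and $\omega_{k+1}$. Since $x_0\in E_-\cap E_+$, convexity places $x_{k+1}$ in the required halfspace.

It remains to show $x_{k+1}\notin A$. In the original coordinates, $H_3(x_k)$ has an outer normal $\nu=(\nu_u,-1,\nu_t)$ with $\nu_u=\OO(\eta)$ and $0\le\nu_t=\OO(\eta)$. The vector $x_0-y_k$ has $u$-component $\OO(\eta)$ and $v$-component at most $-2^{1-p}\eta$. Its $t$-component is at least $t_0-\|x_0\|\ge-4\eta$. Therefore, for small $\eta$,
\[
\langle\nu,x_0-y_k\rangle\ge2^{1-p}\eta-\OO(\eta^2)>0 .
\]
As $y_k\in\partial H_3(x_k)$, we get $x_{k+1}\notin H_3(x_k)\supset A$. This completes the induction.

\subsection{SCCRM with two sets, and C3PM}\label{sec:last}

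If $\gamma=1/2$, the entry is $1$, and Remark~\ref{rem:opt} applied to $(A,E)$ suffices. Let $\gamma<1/2$ and take $q=p/2>1$. The exponent in~\eqref{eq:slow} is now $\gamma/(1-\gamma)$.

\paragraph{The sets.}
Round off the four corners of the unit ball of $\ell^1$ in $\RR^2$. This gives a norm $N$ that is invariant under sign changes, is $C^2$ away from the origin, and satisfies $N(a,b)=|a|+|b|$ for $1/10\le|a|/|b|\le10$. Put
\[
\sigma(t)=\eta|t|^q,\qquad G=N^2,\qquad g(u,t)=G(u,\sigma(t)),\qquad(U_1,U_2)=\bigl(E,\{v\ge g(u,t)\}\bigr).
\]
The function $g$ is $C^1$. It is convex because $N$ is nondecreasing in $|b|$. The Hessian of $G$ is bounded and $G_b(a,0)=0$, so $|G_b(a,b)|=\OO(|b|)$. For $t\ne0$, the second derivatives of $g$ are
\[
G_{aa},\qquad G_{ab}\sigma',\qquad G_{bb}(\sigma')^2+G_b\sigma'' .
\]
They are bounded on bounded sets, since $\sigma\sigma''=\OO(|t|^{2q-2})$. So $U_2$ is smooth. As before, $|v|+g(u,t)$ is at most a constant times $\delta$ on bounded sets. Hence the pair is $\gamma$-H\"older regular with $S=\{0\}$.

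\paragraph{One step.}
Suppose $0<t_k\le2$ and that $\omega_k=(\tilde u,\tilde v)$ lies in
\[
K=\{1/5\le|\tilde u|\le1/2,\ \ -1\le\tilde v\le0\}.
\]
Then $x_k\in E\setminus U_2$. In the original coordinates, let $z$ and $\bar z$ be the $(u,t)$-parts of $x_k$ and $P_2x_k$. We have $\|x_k-P_2x_k\|\le g(z)-v_k=\OO(\sigma_k)$, and hence $\nabla g(\bar z)=\OO(\sigma_k)$. The optimality condition for $P_2x_k$ gives
\[
z-\bar z=(g(\bar z)-v_k)\nabla g(\bar z)=\OO(\sigma_k^2).
\]
In particular $g(\bar z)>0$, so $P_2x_k\notin E$. Thus C3PM adds the halfspace $E$ and projects $x_k$ onto $H_2(x_k)\cap E$. Both constraints are active, since the projection onto either halfspace alone violates the other. As $z-\bar z$ is parallel to $\nabla g(\bar z)$, the result has $v=0$ and $(u,t)$-part
\begin{equation}\label{eq:newton}
\bar z-\frac{g(\bar z)}{\|\nabla g(\bar z)\|^2}\nabla g(\bar z).
\end{equation}
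The same Newton-type formula appears for circumcenters in~\cite[(4.3)]{ABBIS}.

For SCCRM, the point $x_{\rm c}$ has $(u,t)$-part $\bar z$ and height $g(\bar z)/2=\OO(\sigma_k^2)$, so it is within $\OO(\sigma_k^2)$ of $U_2$. By Proposition~\ref{prop:ccrm}, we again obtain $v=0$ and~\eqref{eq:newton}, with $\bar z$ replaced by the $(u,t)$-part of $P_2x_{\rm c}$. For both operators, then,~\eqref{eq:newton} is evaluated at a point $z+\OO(\sigma_k^2)=z+\OO(\sigma_k\beta_k)$.

Near such a point $g=f^2$, where $f=|u|+\sigma(t)$ and $\nabla f=(\sgn u,\OO(\beta_k))$. The vector subtracted in~\eqref{eq:newton} is $f\nabla f/(2\|\nabla f\|^2)$. Consequently
\[
\hat\omega_k=\Bigl(-\tfrac12(1-|\tilde u|)\sgn\tilde u+\OO(\beta_k),\ 0\Bigr),\qquad\zeta_k=\OO(\beta_k).
\]

\paragraph{Conclusion of the proof.}
Take $\omega_0$ in the interior of $K$ and $1/2<t_0<1$. On $K$ we have $\frac12(1-|\tilde u|)\in[\frac14,\frac25]$. Also $v_{k+1}=\alpha_{k+1}v_0\le0$. So Lemma~\ref{lem:frame} gives $\omega_{k+1}\in K$, and~\eqref{eq:slow} follows by induction. This proves the remaining cases of Theorem~\ref{thm:lower}.\qed

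\section{Comparison with Dykstra's algorithm}\label{sec:dykstra}

The gap between the designs is already present for balls and halfspaces.

\begin{corollary}
For each of MAP, Cimmino, CRM, 3PM and SCCRM, there are a ball, at most two halfspaces and a nonempty open set of anchors such that $\|x_k-x^\star\|\ge\alpha_k^{1/3}$ for all $k\ge1$, provided $\alpha_1$ is small. On the same instances and with the same stepsizes, C3PM gives $\|x_k-x^\star\|=\OO(\alpha_k)$.
\end{corollary}

\begin{proof}
Take $p=q=2$. Replace $A$ by the ball of radius $1/(2\eta)$ in $\{v\ge0\}$ that is tangent to $\{v=0\}$ at the origin. On bounded sets of the frame,~\eqref{eq:flat} becomes
\[
\tilde v\ge\frac{2Q}{1+\sqrt{1-4\beta_k^2Q}} .
\]
The right side is again $1+\OO(\beta_k)$ with gradient $\OO(\beta_k)$, and the estimates for the normal in Section~\ref{sec:3pm} still hold. So the proofs of~\eqref{eq:slow} in Sections~\ref{sec:first}--\ref{sec:3pm} apply unchanged. The last claim is Theorem~\ref{thm:uniform}.
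\end{proof}

The experiments in~\cite{BGBS} found some Halpern iterations faster than Dykstra's algorithm~\cite{BoyleDykstra}. We report no experiments, but a direct calculation shows a difference in order for C3PM.

\begin{proposition}
Let $U_1=\{(v,t):(v-1)^2+t^2\le1\}$, $U_2=\{(v,t):v\le0\}$ and $x_0=(0,1)$. After $k$ cycles, the error of Dykstra's algorithm is asymptotic to $(3k/2)^{-1/3}$. The error of Halpern--C3PM with $\alpha_k=1/(k+1)$ is at most $4/(k+1)$.
\end{proposition}

\begin{proof}
Here $x^\star=0$ and $D=\kappa=1$, so the second claim is Theorem~\ref{thm:uniform}. For two sets, Dykstra's algorithm can be written with $e_0=0$ as
\[
a_k=P_1(x_0-e_{k-1}),\qquad b_k=P_2(a_k+e_{k-1}),\qquad e_k=a_k+e_{k-1}-b_k .
\]
By induction, $e_k=(s_k-1,0)$ and $b_{k+1}=(0,(1+s_k^2)^{-1/2})$, where
\[
s_0=1,\qquad s_{k+1}=s_k+1-\frac{s_k}{\sqrt{1+s_k^2}} .
\]
The sequence $(s_k)$ increases to infinity, and $s_{k+1}-s_k\sim1/(2s_k^2)$. Hence $s_k^3\sim3k/2$ and $\|b_k\|\sim(3k/2)^{-1/3}$.
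\end{proof}

\section{Conclusion}

On smooth sets, the exponent of a Halpern projection method depends on the operator as well as on the error bound. Among the earlier designs, 3PM and SCCRM improve the exponent for two sets and lose the improvement for three. Adding a supporting halfspace for each set that a step would leave restores it for any number of sets. On round sets this removes the error bound from the rate altogether.

Three points remain open. Table~\ref{tab} is exact for the distance to $S$, but for general smooth sets our upper bounds on the norm error have half these exponents. For two-set 3PM with an anchor on the separating hyperplane, we have only the bound of~\cite{BGBS}. Finally, the exponent of A3PM is $\gamma/(2-\gamma)$ when three sets are allowed, but we have not determined it for two sets.

\end{document}
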